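# Spectral universality of Gibbs samplers with exactly solvable targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral gap of a Gibbs sampler is difficult to estimate, and it is natural to blame the intractability of the target. This paper shows that the difficulty persists for two textbook samplers, on instances whose targets can be integrated and sampled exactly. They are the data augmentation algorithm for a symmetric two-component normal mixture and the Glauber dynamics of a finite-range Ising model on a line. Both are shown to be universal. Given any random walk whose steps are computed by a reversible circuit, one can construct an instance of either sampler that reproduces its eigenvalues and eigenfunctions to a prescribed accuracy, with polynomial slowdown and no other slow modes. The spectrum of any local quantum Hamiltonian can be reproduced as well. Consequently, even for rapidly mixing instances with exactly solvable targets, approximating the gap within a polynomial factor is NP-hard, and estimating it to inverse-polynomial accuracy is QMA-complete. In particular, an ideal importance sampler would deliver the power sums of the eigenvalues, but not an accurate value of the gap, unless $\mathrm{QMA}\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

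## 1. Introduction

A Markov chain Monte Carlo algorithm approximates an expectation under a distribution $\pi$ by an average along a Markov chain. Suppose that the chain is reversible, and that its Markov operator is non-negative and compact, with eigenvalues $1=\lambda_0>\lambda_1\ge\cdots$. The spectral gap $\delta=1-\lambda_1$ gives the rate of convergence in $L^2(\pi)$. Moreover, $(2-\delta)/\delta$ is the largest factor by which serial correlation can inflate the asymptotic variance of an average. One would therefore like to compute $\delta$ for the data set at hand.

Qin, Hobert and Khare (2019) gave a method for data augmentation (DA) algorithms with trace-class operators. They bracket $\lambda_1$ between functions of the power sums $s_k=\sum_i\lambda_i^k$, and estimate each $s_k$ by importance sampling; see also Davis and Hobert (2021). They present the method as a proof of concept, since its cost grows quickly with the dimension. Two obstacles are apparent. Stationary draws are unavailable because the target is intractable, and importance sampling deteriorates in high dimensions. One might hope that removing these obstacles would make the gap accessible, at least for simple models.

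We show that it would not, and that the reason is structural. Consider the DA algorithm for the mixture $\frac12N(\theta,I)+\frac12N(-\theta,I)$ with a normal prior on $\theta$. If the Gram matrix of the data is banded, the posterior can be normalized and sampled exactly. Our main theorem states that, on such data alone, the algorithm can simulate every random walk generated by a reversible circuit. The simulation preserves the entire spectrum up to a known change of time scale. The same is true of the single-site Gibbs sampler for a one-dimensional Ising model of fixed finite range. We deduce that the slow modes of either sampler can carry the spectrum of any local quantum Hamiltonian, and we determine the complexity of estimating their gaps.

There are several related lines of work. General-purpose estimators for finite chains have costs that grow polynomially with the number of states (Combes and Touati, 2019; Connolly, Herbert and Sorci, 2026). Bhatnagar, Bogdanov and Mossel (2011) proved hardness results for the total variation mixing time of chains specified by arbitrary circuits. Jordan, Gosset and Love (2010) proved QMA-completeness for the *smallest* eigenvalue of a symmetric stochastic matrix, and Bookatz et al. (2013) proved it for the gap of a *quantum* channel. In those hardness results the transition rule is designed for the reduction. Here the algorithm is fixed, and only the data and prior mean, or the Ising couplings and fields, are chosen. De las Cuevas and Cubitt (2016) showed that two-dimensional Ising models with fields are universal for equilibrium properties. Our theorem concerns dynamics, and holds in one dimension, where equilibrium calculations are easy. Wrochna (2018) showed that reachability by local moves is hard in bounded bandwidth. Reachability does not control eigenvalues, for which one must match transition rates and exclude traps throughout the state space.

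The results are worst-case statements. The data sets are constructed, the polynomial exponents are not optimized, and nothing is claimed about typical data from the model.

Section 2 defines the samplers and states the main theorem. Section 3 contains two tools for removing fast states. The theorem is proved in Sections 4–6. Quantum Hamiltonians are treated in Section 7, and the consequences for estimation in Section 8. One proof is deferred to the appendix.

## 2. Markov operators and simulation

An Ising model on $\{-1,1\}^n$ is a distribution
$$
\pi(z)\propto e^{-F(z)},\qquad F(z)=-\sum_{i<j}J_{ij}z_iz_j-\sum_i h_iz_i. \tag{1}
$$
It has *range* $R$ if $J_{ij}=0$ whenever $|i-j|>R$. In that case $\pi$ is the law of a Markov chain of order $R$. For fixed $R$, the forward–backward recursion gives its normalizing constant and an exact draw in $O(n)$ operations. Our first sampler is *Glauber dynamics*, which redraws a uniformly chosen coordinate from its conditional distribution.

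For the second, let $y_1,\dots,y_n\in\mathbb R^p$ be modeled as iid from $\frac12N(\theta,I)+\frac12N(-\theta,I)$, with prior $\theta\sim N(\theta_0,I)$. The usual DA algorithm (Diebolt and Robert, 1994) uses labels $z_i\in\{-1,1\}$.

---

**Algorithm 1: One iteration of the mixture sampler.**

1. Given $\theta$, draw the labels independently, with $\mathbb P(z_i\mid\theta)\propto\exp(z_iy_i^T\theta)$.
2. Given $z$, draw $\theta$ from $N\big((\theta_0+\sum_iz_iy_i)/(n+1),\,I/(n+1)\big)$.

---

The operators of the $\theta$-chain and the label chain are products of a conditional expectation and its adjoint, in the two orders. They therefore have the same nonzero eigenvalues, and rank at most $2^n$. Thus Algorithm 1 is a trace-class DA algorithm with closed-form conditionals, as required by Qin et al. (2019). We work with the label chain. Integrating out $\theta$ shows that its stationary law is (1), with
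$$
J_{ij}=\frac{y_i^Ty_j}{n+1}\quad(i\ne j),\qquad h_i=\frac{\theta_0^Ty_i}{n+1}. \tag{2}
$$
An instance $(\theta_0,y_1,\dots,y_n)$ has range $R$ if this Ising model does. Its posterior can then be sampled exactly, by drawing $z$ and then $\theta$.

For either sampler, let $P$ be the transition matrix on $\{-1,1\}^n$. Its eigenvalues are $1=\lambda_0>\lambda_1\ge\cdots\ge0$.

If $Q$ is a generator on a finite set, reversible with respect to a positive measure $\pi$, define its *Laplacian* by
$$
\mathcal L(Q)=-\operatorname{diag}(\pi)^{1/2}\,Q\,\operatorname{diag}(\pi)^{-1/2}.
$$
This matrix is symmetric and positive semidefinite, with off-diagonal entries $-\sqrt{Q(x,x')Q(x',x)}$. The eigenvalues of $\mathcal L(P-I)$ are the numbers $1-\lambda_i$.

For positive semidefinite matrices $M$ and $M'$, say that $M'$ *$\varepsilon$-simulates* $M$ if, for some linear isometry $U$,
$$
\big\|(I+M')^{-1}-U(I+M)^{-1}U^T\big\|\le\varepsilon
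$$
in operator norm. Errors add when simulations are composed. By the resolvent identity, $\|M'-M\|\le\varepsilon$ implies that $M'$ $\varepsilon$-simulates $M$.

A *reversible circuit* is a sequence of gates, each of which permutes the joint values of at most three bits. Its size is the number of wires plus the number of gates. Suppose that such a circuit maps $(x,r)$ to $(g_r(x),r)$, where $x\in\{0,1\}^d$. The associated *circuit walk* draws $r$ uniformly, and moves from $x$ to $g_r(x)$ or $g_r^{-1}(x)$ with equal probabilities. Its transition matrix $K$ is symmetric. Let $0=\nu_0\le\nu_1\le\cdots$ be the eigenvalues of $I-K$.

**Theorem 1.** *There is an absolute constant $R$ such that the following holds for each of the two samplers. Given a circuit walk $K$ of size $m$ and $\varepsilon\in(0,1/12]$, one can construct, in time $(m/\varepsilon)^{O(1)}$, a rational instance of range $R$ with $m\le n\le m^{O(1)}$, and a positive rational $\tau\le(m/\varepsilon)^{O(1)}$, such that $\tau\mathcal L(P-I)$ $\varepsilon$-simulates $I-K$. In particular,*
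$$
|\tau(1-\lambda_i)-\nu_i|\le12\varepsilon\quad(i<2^d),\qquad \tau(1-\lambda_i)\ge\varepsilon^{-1}-1\quad(i\ge2^d). \tag{3}
$$

The bounds (3) follow from the simulation by applying Weyl's inequality to the resolvents and using $\nu_i\le2$.

In Sections 4–6 we put $N=m/\varepsilon$. The symbol $\mathrm{poly}$ denotes a quantity at most $N^C$, where the absolute constant $C$ does not depend on any parameter that remains to be chosen.

## 3. Removing fast states

The first tool is a quantitative form of the familiar Schur complement reduction.

**Proposition 2.** *Let $M=\begin{pmatrix}A&B^T\\B&C\end{pmatrix}$ be positive semidefinite, with $C\succeq cI$ for some $c>0$. Then $M$ simulates $S=A-B^TC^{-1}B$ with error $O\big(\sqrt{(1+\|A\|)/c}\big)$. The isometry is the inclusion of the first block.*

*Proof.* We may assume that $(1+\|A\|)/c\le1/16$. Put $W=C^{-1}B$. Since $S\succeq0$,
$$
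\|W\|^2\le\|B^TC^{-1}B\|/c\le\|A\|/c.
$$
With $T=\begin{pmatrix}I&0\\W&I\end{pmatrix}$ we have $M=T^T(S\oplus C)T$, so
$$
(I+M)^{-1}=T^{-1}\big(T^{-T}T^{-1}+S\oplus C\big)^{-1}T^{-T}.
$$
Here $\|T^{-1}-I\|=\|W\|\le1/4$. Hence the right side is within $O(\|W\|)$ of $(I+S)^{-1}\oplus(I+C)^{-1}$. Finally, $\|(I+C)^{-1}\|\le1/c$. ∎

The second tool bounds the block $C$ by a canonical path argument.

**Proposition 3.** *Let $Q$ be reversible with respect to $\pi$ on $\Omega$, and let $\Omega_0\subset\Omega$. Suppose that each $z\notin\Omega_0$ is assigned a simple path $z=z_0,\dots,z_j$, with $j\le\ell$, such that*
$$
Q(z_i,z_{i+1})\ge1,\qquad \pi(z_{i+1})\ge\pi(z_i),\qquad \pi(z_j)\ge4\ell\,\pi(z).
$$
*If no state lies on more than $\ell$ paths, then the block of $\mathcal L(Q)$ indexed by $\Omega\setminus\Omega_0$ is at least $I/(4\ell^2)$.*

*Proof.* Let $f$ vanish on $\Omega_0$. Along the path from $z$,
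$$
f(z)^2\le2\ell\sum_i\{f(z_i)-f(z_{i+1})\}^2+2f(z_j)^2.
$$
Multiplying by $\pi(z)$ and summing gives $\|f\|_\pi^2\le2\ell^2\langle f,-Qf\rangle_\pi+\frac12\|f\|_\pi^2$. ∎

## 4. Circuit walks and local dynamics

A *local dynamics* is a continuous-time chain on $\Sigma^L$, for a finite alphabet $\Sigma$, specified by an energy $H(x)=\sum_iH_i(x_i,x_{i+1})$ and a list of moves. A move $e$ consists of an interval $I_e$ of sites and two distinct patterns $\alpha_e,\alpha'_e$ on it. It replaces $\alpha_e$ by $\alpha'_e$ at rate $c_e$, and does the reverse at rate $c'_e$. We impose three conditions.

1. The interval $I_e$ contains the neighbors of every site that $e$ changes, and each move satisfies detailed balance for $e^{-H}$.
2. The size of $\Sigma$, the lengths of the intervals and the number of moves meeting any site are bounded by absolute constants.
3. The quantities $|H_i|$, $|\log c_e|$ and $|\log c'_e|$ are $O(\log N)$.

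**Proposition 4.** *For every circuit walk $K$ of size $m$, one can construct a local dynamics with $m\le L\le m^{O(1)}$ whose Laplacian $\varepsilon$-simulates $I-K$.*

The construction runs the circuit forward and backward at random, as in Bennett (1982). Its sweeping clock is modeled on that of Aharonov et al. (2009). We add moves that repair every invalid clock quickly.

*Proof.* Add a control bit $s$ as the first wire, and condition every gate on $s=1$. Insert swaps so that each gate acts within four consecutive wires. The resulting circuit has $w$ wires and gates $G_1,\dots,G_\Gamma$, and computes
$$
\mathcal C(s,x,r)=(s,g_r^s(x),r).
$$
Let $L=(\Gamma+1)w+1$. Place $G_k$ in the block of sites $kw+1,\dots,(k+1)w$, and call the leftmost site on which it acts its *anchor*.

*The clock.* Each site holds a data bit and a clock letter. The letters are $\mathsf a,\mathsf c,\mathsf b_\mu,\triangleright_\mu,\triangleleft_\mu$, with a *mode* $\mu\in\{0,1,2\}$. The last two are called heads. Set $\mu(0)=0$, set $\mu(kw)=1$ for $1\le k\le\Gamma$, and set $\mu(j)=2$ otherwise. Put a fixed $\mathsf a$ at site $0$ and a fixed $\mathsf c$ at site $L+1$.

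Write $\diamond_\mu$ for either head. Call the bond $(i,i+1)$ *good* if it reads
$$
\mathsf{aa},\quad \mathsf{ab}_{\mu(i)},\quad \mathsf a\diamond_{\mu(i)},\quad \mathsf b_\mu\mathsf b_\mu,\quad \mathsf b_\mu\diamond_\mu,\quad \diamond_\mu\mathsf c,\quad\text{or}\quad\mathsf{cc}.
$$
Let $H$ be $\gamma$ times the number of bad bonds. A clock word with no bad bond is *valid*. The valid words are
$$
\mathsf a^j\,\mathsf b_\mu\cdots\mathsf b_\mu\diamond_\mu\mathsf c\cdots\mathsf c,\qquad 0\le j<L,\quad\mu=\mu(j),
$$
where the runs may be empty. We say that such a word belongs to *round* $j$. There are $T=L(L+1)$ valid words.

*The moves.* Rules 1–4 below apply only when all bonds touching the rewritten letters are good both before and after. This determines the modes of the new letters. Each reverse move undoes the action on the data.

1. $\triangleright\mathsf c\leftrightarrow\mathsf b\triangleright$ at sites $(i,i+1)$. In mode $1$, also apply the gate anchored at $i$, if there is one.
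2. $\triangleright\leftrightarrow\triangleleft$ at site $L$.
3. $\mathsf b\triangleleft\leftrightarrow\triangleleft\mathsf c$, swapping the two data bits.
4. $\triangleleft\mathsf c\leftrightarrow\mathsf a\triangleright$.
5. If site $i$ holds $\triangleright_0$, and $i$ is not the index of a wire of $x$, flip its data bit.
6. If sites $(\Gamma w+1,\Gamma w+2)$ hold $\mathsf a\triangleright$, flip the data bit under the head.
7. Change one clock letter, provided that an adjacent bond is bad before or after the change.

Rules 1–5 have rate $\Lambda$, rule 6 has rate $T$, and rule 7 has rate $\Lambda\min(1,e^{-\Delta H})$, where $\Delta H$ is the change in energy. Write the Laplacian accordingly as $\Lambda M_{1:5}+TM_6+\Lambda M_7$. Rules 1–6 preserve $H$, and rule 7 never joins two valid words.

*Valid words.* Rules 1–4 arrange the valid words in a path. In round $j$ the head travels from site $j+1$ to site $L$ and back, after which rule 4 starts the next round. The return trip shifts the data at sites $j+1,\dots,L-1$ one place to the right.

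Thus the register that initially occupies sites $1,\dots,w$ occupies $j+1,\dots,j+w$ at the start of round $j$, for $j\le\Gamma w+1$. In round $kw$ it is acted on by $G_k$, while the other gates applied in that round act on disjoint sites. At the start of round $\Gamma w+1$ it contains $\mathcal C(s,x,r)$.

Describe a valid configuration by its position $t\in\{1,\dots,T\}$ on the path and the data obtained by rewinding to $t=1$. Write these data as $(x,\xi)$, where $\xi$ collects $s$, $r$ and the bits outside the register. In these coordinates, rules 1–4 change only $t$. Rule 5 flips the bit of $\xi$ at site $i$ when $t=i$. Rule 6 acts at a single value of $t$, by
$$
(s,x,r)\mapsto(1-s,\,g_r^{2s-1}(x),\,r). \tag{4}
$$

Expand functions in the characters of $\xi$. For the trivial character, $M_{1:5}$ is the Laplacian of the path. For any other character, it is that Laplacian plus a non-negative diagonal matrix with at least one entry equal to $2$. For all $t$ and $t_0$,
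$$
f(t)^2\le2f(t_0)^2+2T\sum_u\{f(u+1)-f(u)\}^2.
$$
Hence, on valid configurations, the kernel of $M_{1:5}$ consists of the functions of $x$, and its other eigenvalues are at least $1/(2T^2)$. By (4), the compression of $TM_6$ to this kernel is $I-K$.

*Invalid words.* Let $(i,i+1)$ be the leftmost bad bond. If $i<L$, repair it by changing letter $i+1$. Use $\triangleright$ in the appropriate mode if letter $i$ is $\mathsf a$ or $\mathsf b$, and use $\mathsf c$ otherwise. If $i=L$, each of the last two letters is $\mathsf a$ or $\mathsf b$, and changing the last to $\triangleright$ makes the word valid. Repeat until the number of bad bonds first decreases.

No step increases that number. A step leaves it unchanged only if the next bond was good and becomes bad, and this cannot happen at $(L,L+1)$. So the procedure stops within $L$ steps. At every stage the overwritten letters formed an interval with good internal bonds. There are $O(L^2)$ intervals, and $O(L^2)$ such strings on each. Hence a configuration lies on $O(L^4)$ repair paths. By Proposition 3, the block $C_7$ of $M_7$ on invalid configurations is at least $I/\mathrm{poly}$, uniformly in $\gamma$, once $e^\gamma$ exceeds a constant multiple of $L^4$.

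*Conclusion.* Bounding row sums gives $\|M_7-0\oplus C_7\|=O(Le^{-\gamma/2})$. The kernel of $M_0=M_{1:5}+0\oplus C_7$ consists of the functions of $x$ supported on valid configurations. Its other eigenvalues are at least $1/\mathrm{poly}$.

Apply Proposition 2 to $\Lambda M_0+TM_6$, taking this kernel as the first block. Then $A=I-K$, $\|B\|\le2T$ and $c=\Lambda/\mathrm{poly}$, so $\|S-A\|\le\mathrm{poly}/\Lambda$. The total simulation error is at most
$$
\mathrm{poly}\cdot\Lambda^{-1/2}+O(\Lambda Le^{-\gamma/2}).
$$
Choose first $\Lambda$ and then $e^\gamma$ to be sufficiently large powers of $N$. ∎

## 5. Local dynamics and single flips

A local dynamics may change several sites at once, at freely chosen rates. An Ising sampler changes one spin at a time, at a rate dictated by a quadratic energy. We now show that this restriction costs only polynomial time.

Let $\beta>0$ and $\kappa\in\{0,\frac12\}$. Call a non-increasing function $\rho:\mathbb R\to(0,\infty)$ a *$(\beta,\kappa)$-rule* if $\rho(0)=1$, $\rho(\Delta)=e^{-\Delta}\rho(-\Delta)$, and
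$$
\rho(\Delta)\le e^{-\Delta/2}\quad(\Delta\ge0),\qquad \Big|\frac1{\rho(-\Delta)}-\kappa\Big|\le e^{-\beta/8}\quad(\Delta\ge\beta/2). \tag{5}
$$
Given an energy $F$, let $Q_{F,\rho}$ be the generator that flips each spin at rate $\rho(\Delta)$, where $\Delta$ is the resulting change in $F$. It is reversible with respect to $e^{-F}$.

**Proposition 5.** *Let $Q_{\rm loc}$ generate a local dynamics on $L\le\mathrm{poly}$ sites. Let $\kappa\in\{0,\frac12\}$, and let $\beta$ be a sufficiently large constant multiple of $\log N$. One can construct an Ising energy $F$ on $n$ spins, with $L\le n=O(L)$, bounded range and coefficients $O(\beta)$, such that $e^\beta\mathcal L(Q_{F,\rho})$ $\varepsilon$-simulates $\mathcal L(Q_{\rm loc})$ for every $(\beta,\kappa)$-rule $\rho$.*

*Proof.* We use spins in $\{0,1\}$; an affine change of variables gives the form (1). The energy will be $F=\beta\Phi+W$. The integer-valued function $\Phi$ opens one low path for each move and has no traps. The correction $W$ sets the rates.

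*The spins.* For each site $i$ and symbol $\sigma\in\Sigma$, introduce a spin $u_{i\sigma}$. Put $b_i=1-\sum_\sigma u_{i\sigma}$, and call site $i$ *blank* if $b_i=1$.

Suppose that move $e$ changes the sites $i_1,\dots,i_q$. Changing them in this order gives patterns $\alpha_e=\alpha^0,\alpha^1,\dots,\alpha^q=\alpha'_e$. Take a cycle with vertices $o,0,1,\dots,2q$, in this order, and introduce a spin $t_{ev}$ for each vertex $v$. The *token* of $e$ is the set $\{v:t_{ev}=1\}$. The vertices other than $o$ have the following roles.

- Vertex $2k$ *demands* the pattern $\alpha^k$ on $I_e$.
- Vertex $2k-1$ demands $\alpha^k$ on $I_e\setminus\{i_k\}$. It *releases* site $i_k$, and *forbids* there every symbol except the old and the new one.

Order the spins by site, placing those of $e$ at the left end of $I_e$. All interactions below then have bounded range.

*The function $\Phi$.* Let $V_1$ be the sum of $u_{i\sigma}u_{i\sigma'}$ over all sites and pairs of distinct symbols. Let $V_2$ be the sum of the following products:

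- $t_{ev}t_{ev'}$, for distinct non-adjacent vertices $v,v'$;
- $t_{ev}t_{e'v'}$, for $e\ne e'$ with $I_e\cap I_{e'}\ne\emptyset$, and $v,v'\ne o$;
- $t_{ev}(1-u_{i\sigma})$, when $v$ demands $\sigma$ at $i$;
- $t_{ev}u_{i\sigma}$, when $v$ forbids $\sigma$ at $i$.

A quadratic polynomial in binary variables can take prescribed values on all sets of size at most two. So there is a quadratic $T_e$ in the spins of $e$, with bounded integer coefficients, that equals $4$ on the empty token, $0$ on $\{o\}$, and $1$ on every other single vertex and on every edge. Define
$$
\Phi_0=\sum_eT_e+4\sum_ib_i\Big(1-\sum_{(e,v)\text{ releasing }i}t_{ev}\Big),\qquad \Phi=\Phi_0+Z_2V_2+Z_1V_1.
$$
Choose the integer $Z_2$ to exceed by at least $4$ the largest change of $\Phi_0$ under one flip. Then choose $Z_1$ in the same way for $\Phi_0+Z_2V_2$. Both can be taken to be absolute constants.

If $V_1>0$, switching off a $u$-spin in a positive product lowers $\Phi$ by at least $4$. If $V_1=0<V_2$, switching off a $t$-spin in a positive product does the same.

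Suppose next that $V_1=V_2=0$. Every site is blank or holds one symbol. Since the cycles have no triangles, every token is empty, a vertex or an edge. Call a token *active* if it is neither empty nor $\{o\}$. Active tokens have disjoint intervals, and each releases at most one site. Hence
$$
\Phi=4\,\#\{\text{empty tokens}\}+4\,\#\{\text{unreleased blanks}\}+\#\{\text{active tokens}\}.
$$
Replacing an empty token by $\{o\}$ lowers $\Phi$ by $4$. An unreleased blank lies outside all active intervals, so filling it also lowers $\Phi$ by $4$.

In the remaining states, each active token, together with the contents of its interval, occupies a position on the following *track*:
$$
\{o,0\},\ \{0\},\ \{0,1\},\ \{1\}_{\rm old},\ \{1\}_{\rm blank},\ \{1\}_{\rm new},\ \{1,2\},\ \{2\},\ \dots,\ \{2q\},\ \{2q,o\}. \tag{6}
$$
The subscripts give the contents of the released site. All other contents are fixed by the demands. The track has $n_e=6q+2$ steps, each a single flip. From either end, one more flip returns the token to $\{o\}$ and lowers $\Phi$ by one. This leaves $\alpha_e$ at the left end and $\alpha'_e$ at the right end.

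It follows that $\Phi\ge0$, and that $\Phi\ge4$ whenever $V_1+V_2>0$. The states with $\Phi=0$, which we call *clean*, correspond to $\Sigma^L$. The states with $\Phi=1$ are those on a track with exactly one active token. Two states with $\Phi\le1$ differ by one flip only in the cases just listed. A flip from a clean state either enters a track at one end or leads to $\Phi\ge4$.

*The function $W$.* Extend $H$ to the quadratic
$$
\tilde H(u)=\sum_{i,\sigma,\sigma'}H_i(\sigma,\sigma')u_{i\sigma}u_{i+1,\sigma'}.
$$
Consider the track of $e$ that starts at a clean state $x$ containing $\alpha_e$. Along it, the quantity
$$
H(x)-\tilde H(u)-\log\{c_e(n_e+2\kappa)\} \tag{7}
$$
depends only on the position in (6), because $I_e$ contains the neighbors of the changed sites.

We construct a quadratic $W_e$ that equals (7) on the track and vanishes when the token is $\{o\}$. At an even vertex $v$, match (7) by the coefficient of $t_{ev}$. At an odd vertex, match the three values by the coefficients of $t_{ev}$ and of its products with the old and new spins at the released site. Finally, at each edge, match the value by the coefficient of $t_{ev}t_{ev'}$.

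Put $W=\tilde H+\sum_eW_e$. Its coefficients are $O(\log N)$, independently of $\beta$. We have $F=H$ on clean states, and on the above track
$$
e^{-F}=\omega\,e^{-H(x)},\qquad \omega=e^{-\beta}c_e(n_e+2\kappa). \tag{8}
$$
By detailed balance, (8) also holds from the other end, with $c'_e$ in place of $c_e$. Moving a token along its track leaves $F$ unchanged even when other tokens are active, since their intervals are disjoint.

*Reduction to clean states.* Every state that is not clean has a path of bounded length consisting of steps that preserve $F$, followed by one that lowers $F$ by at least $\beta-O(\log N)$. Each state lies on $O(n)$ such paths. Write $Q=Q_{F,\rho}$, and split $e^\beta\mathcal L(Q)$ into blocks, with the clean states first. Proposition 3 gives $C\succeq e^\beta I/\mathrm{poly}$.

By (5), a flip that raises $\Phi$ by $j\ge1$ has rate at most $\mathrm{poly}\cdot e^{-j\beta/2}$. The block $A$ is diagonal, so $\|A\|\le\mathrm{poly}\cdot e^{\beta/2}$. By Proposition 2, $e^\beta\mathcal L(Q)$ simulates its Schur complement with error $\mathrm{poly}\cdot e^{-\beta/4}$.

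That complement is $e^\beta\mathcal L(Q^*)$, where $Q^*$ generates the process watched only on clean states (see, e.g., Beltrán and Landim, 2010):
$$
Q^*(x,x')=\sum_{z\text{ not clean}}Q(x,z)\,\mathbb P_z(\text{the first clean state visited is }x'),\qquad x'\ne x.
$$

*The effective rates.* Flips from $x$ to states with $\Phi\ge4$ have total rate at most $\mathrm{poly}\cdot e^{-2\beta}$. Every other flip enters the track of a move from $x$ to some $x'$. By symmetry, assume that this move has rate $c_e$.

First suppress all flips that leave the path formed by $x$, the track and $x'$. Normalize the weight of $x$ to one. By (8), the $n_e$ interior edges have conductance $\omega$. The end edges have conductances $\omega\rho(-\Delta)$ and $\omega\rho(-\Delta')$, with $\Delta,\Delta'\ge\beta/2$. The rate of excursions from $x$ that reach $x'$ is the series conductance
$$
\frac{\omega}{n_e+1/\rho(-\Delta)+1/\rho(-\Delta')}=e^{-\beta}c_e\{1+O(e^{-\beta/8})\}.
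$$

By reversibility, the entry rate times the expected time spent at a track state $z$ during an excursion equals $\omega\,\mathbb P_z(\text{exit at }x)$, which is at most $\omega$. Each suppressed flip from a track state raises $\Phi$, so together they have rate at most $\mathrm{poly}\cdot e^{-\beta/2}$. Couple the true and the restricted excursions until such a flip occurs. The excursions on which they differ have total rate at most $\mathrm{poly}\cdot e^{-3\beta/2}$.

Summing over moves, $e^\beta Q^*-Q_{\rm loc}$ has absolute row sums at most $\mathrm{poly}\cdot e^{-\beta/8}$. It is self-adjoint in $L^2(e^{-H})$, so its operator norm obeys the same bound. A sufficiently large $\beta=O(\log N)$ makes the total error at most $\varepsilon$. ∎

## 6. The two samplers

*Proof of Theorem 1.* Apply Propositions 4 and 5. It remains to realize $Q_{F,\rho}$, up to a time change and a small error, by each sampler.

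For Glauber dynamics, $P-I=Q_{F,\rho}/(2n)$ with $\rho(\Delta)=2/(1+e^\Delta)$. This is a $(\beta,\frac12)$-rule, and we take $\tau=2ne^\beta$.

For the mixture sampler, construct $F$ with $\kappa=0$. Regard $J$ as a symmetric matrix with zero diagonal. Then $|h_i|+\sum_j|J_{ij}|\le C_1\beta$ for an absolute constant $C_1$. Let $D=C_2\beta$, where $C_2\ge2C_1+1$ will be chosen below. The matrix $DI+J$ is positive definite. Let $y_1,\dots,y_n$ be the rows of the Cholesky factor of $(n+1)(DI+J)$, and solve (2) for $\theta_0$. The label chain then has stationary law proportional to $e^{-F}$.

Fix $z$, and let $\Delta_i$ be the change in $F$ caused by flipping $z_i$. Under step 2 of Algorithm 1, the variables $X_i=z_iy_i^T\theta$ are jointly normal, with
$$
\mathbb EX_i=D+\Delta_i/2,\qquad \operatorname{var}X_i=D,\qquad \operatorname{cov}(X_i,X_j)=z_iz_jJ_{ij}.
$$
Given $\theta$, the labels flip independently, with probabilities $1/(1+e^{2X_i})=\frac12e^{-X_i}\operatorname{sech}X_i$. By exponential tilting, label $i$ flips with probability $\varphi(\Delta_i)$, where
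$$
\varphi(\Delta)=\tfrac12e^{-D/2-\Delta/2}\,\Psi(\Delta),\qquad \Psi(\Delta)=\mathbb E\operatorname{sech}(\Delta/2+\sqrt D\,Z),\qquad Z\sim N(0,1).
$$

The function $\varphi$ is decreasing, since $1/(1+e^{2x})$ is. The function $\Psi$ is even and is maximized at zero, because it is a convolution of even unimodal functions. A second tilting gives
$$
\Psi(\Delta)=e^{-\Delta^2/(8D)}\,\mathbb E\Big[\operatorname{sech}(\sqrt DZ)\cosh\frac{\Delta Z}{2\sqrt D}\Big]\ge e^{-\Delta^2/(8D)}\Psi(0).
$$
Put $\rho=\varphi/\varphi(0)$. For $\Delta\ge\beta/2$,
$$
\rho(-\Delta)\ge\rho(-\beta/2)\ge e^{\beta/4-\beta^2/(32D)}\ge e^{\beta/8}.
$$
Thus $\rho$ is a $(\beta,0)$-rule. Also, $\varphi(0)\ge c\,e^{-D/2}/\sqrt D$ for an absolute constant $c>0$.

Two specified labels both flip with probability at most
$$
\mathbb Ee^{-X_i-X_j}\le e^{-D+3C_1\beta}.
$$
Therefore $P-I-\varphi(0)Q_{F,\rho}$ has absolute row sums $O(n^2e^{-D+3C_1\beta})$. It is self-adjoint in $L^2(e^{-F})$. With $\tau=e^\beta/\varphi(0)$,
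$$
\|\tau\mathcal L(P-I)-e^\beta\mathcal L(Q_{F,\rho})\|=O\big(n^2\sqrt D\,e^{-D/2+(3C_1+1)\beta}\big).
$$
This is at most $\varepsilon$ for a sufficiently large constant $C_2$, and then $\tau\le N^{O(1)}$.

Finally, round $\tau$ and the parameters of the instance to polynomially many binary digits. The Cholesky factor is banded, so rounding its nonzero entries preserves the range. With enough digits, each entry of $\tau\mathcal L(P-I)$ changes by at most $2^{-n}\varepsilon$, and so the matrix changes by at most $\varepsilon$ in norm. The errors total at most $4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

The isometry in Theorem 1 is explicit. A clean configuration $z$ with a valid clock determines a state $x(z)$ of the circuit walk, which is found in polynomial time by rewinding. Up to normalization, $Uf$ equals $f(x(z))$ on these configurations and zero elsewhere. They all have the same stationary probability, apart from the exponentially small effect of rounding.

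## 7. Quantum Hamiltonians

Index the standard basis of $\mathbb R^{2^k}$ by $v\in\mathbb F_2^k$. A *real symmetric Pauli matrix* acts by
$$
\mathsf P\,\mathbf e_v=(-1)^{b\cdot v+c}\,\mathbf e_{v+a},\qquad a,b\in\mathbb F_2^k,\quad c\in\mathbb F_2,\quad a\cdot b=0. \tag{9}
$$
We consider Hamiltonians
$$
\mathcal H=t^{-1}(\mathsf P_1+\dots+\mathsf P_t), \tag{10}
$$
where $t$ is a power of two. Denote the eigenvalues by $E_1\le\dots\le E_{2^k}$. They lie in $[-1,1]$.

This form covers every *local Hamiltonian*, that is, every sum of polynomially many bounded Hermitian terms that each act on a bounded number of qubits. Indeed, expand the terms in Pauli products. Tensor each imaginary product with the Pauli matrix $Y$ on one extra qubit. This replaces the Hamiltonian by a real one, equivalent to its direct sum with its complex conjugate. Then rescale, round the coefficients to even multiples of $1/t$, and pad with pairs $I,-I$. The spectrum is preserved up to a known scale factor, doubled multiplicities and any prescribed inverse-polynomial error.

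Signs can be represented by permutations of a larger space, as in Jordan et al. (2010). The difficulty is to make the signed part the *slowest* part of the resulting chain. For this we use the degree-two case of the Reed–Muller graph of Barak et al. (2015).

**Proposition 6.** *Given (10), one can construct a circuit walk $K$ of size $(kt)^{O(1)}$ for which*
$$
\nu_i=\frac{17+2E_i}{32}\quad(1\le i\le2^k),\qquad \nu_i\ge\frac{45}{64}\quad(i>2^k).
$$

*Proof.* The state space is the vector space $\mathcal Q$ of functions $q:\mathbb F_2^k\to\mathbb F_2$ of degree at most two. Let $K_0$ add to $q$ the product $\ell\ell'$ of two independent uniform affine functions.

The characters $(-1)^{\phi(q)}$, where $\phi$ is a linear functional on $\mathcal Q$, form an orthonormal eigenbasis for $K_0$. The eigenvalue is
$$
\mathbb E(-1)^{\phi(\ell\ell')}=2^{-\operatorname{rank}B_\phi},\qquad B_\phi(\ell,\ell')=\phi(\ell\ell').
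$$
The products $\ell\ell'$ span $\mathcal Q$, so the rank is zero only for $\phi=0$. If the rank is one, symmetry gives $B_\phi(\ell,\ell')=u(\ell)u(\ell')$ for a nonzero functional $u$. Since $\ell^2=\ell$, we have $u(\ell)=u(\ell)u(1)$, and so $u(1)=1$. Hence $u$, and therefore $\phi$, is evaluation at a point. Conversely, evaluations have rank one. Thus $K_0$ has eigenvalue $1$ on constants, eigenvalue $1/2$ on the span of the $2^k$ functions
$$
\chi_v(q)=(-1)^{q(v)},
$$
and eigenvalues at most $1/4$ on the remaining characters.

Associate with (9) the map
$$
(gq)(v)=q(v+a)+b\cdot v+c+1.
$$
It is an involution of $\mathcal Q$, because $a\cdot b=0$. Moreover, $\chi_v\circ g=-(-1)^{b\cdot v+c}\chi_{v+a}$. Let $K_1$ apply the map associated with a uniformly chosen term of (10). Then $K_1$ is symmetric and stochastic, and acts as $-\mathcal H$ on the span of the $\chi_v$.

Take $K=\frac{15}{16}K_0+\frac1{16}K_1$. On that span, $I-K$ acts as $(17I+2\mathcal H)/32$, whose eigenvalues are at most $19/32$. The orthogonal complement of the span and the constants is invariant. There $K$ is at most $15/64+1/16=19/64$. This gives the stated spectrum.

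To obtain a circuit, store $q$ by its coefficients and put all random choices in $r$. Translation by the $i$th unit vector performs the updates $q_\emptyset\leftarrow q_\emptyset+q_i$ and $q_j\leftarrow q_j+q_{ij}$ for $j\ne i$. Hence a step of $K$ is a sequence of polynomially many operations, each of which flips one coefficient when a conjunction of literals in the other bits holds. Such an operation can be built from linearly many three-bit gates, using spare bits that start in arbitrary states and are restored (Barenco et al., 1995, Lemma 7.2). Include the spare bits in $r$. Each $g_r$ is an involution, so the circuit walk is $K$. ∎

Combining this with Theorem 1 gives the following.

**Corollary 7.** *Given (10) and $\varepsilon\in(0,1/12]$, one can construct, in time $(kt/\varepsilon)^{O(1)}$, a range-$R$ instance of either sampler and a number $\tau\le(kt/\varepsilon)^{O(1)}$ such that*
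$$
\Big|\tau(1-\lambda_i)-\frac{17+2E_i}{32}\Big|\le12\varepsilon,\qquad 1\le i\le2^k.
$$

## 8. The cost of estimating the gap

Recall that BPP and BQP are the classes of problems solvable with bounded error in polynomial time by classical and quantum computers, respectively. The class QMA is the analogue of NP in which the witness is a quantum state and the verifier is a quantum computer. All classes here are classes of promise problems.

We use two published results. Both concern deciding, for a local Hamiltonian and an inverse-polynomial $\eta$, whether $E_1\le\alpha$ or $E_1\ge\alpha+\eta$.

- This problem is QMA-hard (Kitaev, Shen and Vyalyi, 2002).
- It is BQP-hard even when one is given a polynomial-size set $\mathcal S$ of basis vectors whose normalized sum has a projection of norm at least $1/2$ on the lowest eigenspace (Gharibian and Le Gall, 2022).

Define the problem GAP as follows. The input is a rational instance of the sampler, rationals $0<a<b$, and an upper bound on $1/(b-a)$ written in unary. It is promised that $\delta\le a$ or $\delta\ge b$. The question is whether $\delta\le a$.

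**Theorem 8.** *The following hold for each of the two samplers.*

*(i) GAP is QMA-complete. It remains QMA-hard on instances of range $R$ with $\delta\ge n^{-C}$ and $b\ge(1+1/n)a$, where $C$ is an absolute constant.*

*(ii) On such instances, GAP is BQP-hard even when a good test function is supplied. Here a good test function is a polynomial-time computable $f\ne0$ whose projection on the eigenfunctions with $|1-\lambda_i-\delta|\le(b-a)/10$ has norm at least $\|f\|_\pi/3$.*

*(iii) For every $c>0$ there is $C'$ such that approximating $\delta$ within a factor $n^c$ is NP-hard on instances of range $R$ with $\delta\ge n^{-C'}$.*

*Proof.* (i) Membership in QMA is proved in the appendix. For hardness, put the Hamiltonian in the form (10), adjusting $\alpha$ and $\eta$. We may assume that $\alpha$ and $\alpha+\eta$ lie in $[-1,1]$. Pad the circuit of Proposition 6 with identity gates until $m\ge1000/\eta$, and apply Theorem 1 with $\varepsilon=1/m$. Set
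$$
\tau a=\frac{17+2\alpha}{32}+12\varepsilon,\qquad \tau b=\frac{17+2\alpha+2\eta}{32}-12\varepsilon.
$$
By (3), the two cases of the Hamiltonian problem give $\delta\le a$ and $\delta\ge b$, respectively. We have $\tau(b-a)\ge\eta/32$ and $\tau a\le1$, so $b\ge(1+1/n)a$. Finally, $\tau\delta\ge1/3$ and $\tau\le n^{O(1)}$.

(ii) Apply the same reduction to the second problem. Make both $\varepsilon$ and the rounding error in (10) at most $\eta/C_0$, for a large constant $C_0$. The extra qubit, if needed, is set to zero in $\mathcal S$; this preserves the projection bound because the guiding vector is real.

Put $f_0=|\mathcal S|^{-1/2}\sum_{v\in\mathcal S}\chi_v$. There is a unit vector $\psi$ in the span of the $\chi_v$ with
$$
\langle\psi,f_0\rangle\ge1/2,\qquad \|(I-K)\psi-\nu_1\psi\|=O(\eta/C_0).
$$
By the simulation, $U\psi$ is an approximate eigenvector of $\{I+\tau\mathcal L(P-I)\}^{-1}$, with eigenvalue $(1+\tau\delta)^{-1}$ and residual $O(\eta/C_0)$. Since $\tau(b-a)\ge\eta/32$, it lies within $O(1/C_0)$ of the stated spectral subspace. So $Uf_0$ has a projection of norm at least $1/2-O(1/C_0)$ on that subspace. By the last paragraph of Section 6, the required test function is $f_0(x(z))$, extended by zero.

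(iii) We adapt an idea of Bhatnagar et al. (2011). Take a 3-CNF formula in variables $v\in\{0,1\}^k$. Repeat clauses so that their number $t$ is a power of two. Consider the walk on pairs $(v,s)$, with $s\in\{0,1\}$, that makes one of two moves with equal probabilities. The first picks a random clause and flips $s$ if $v$ violates it. The second adds a uniform vector to $v$ if $s=1$.

If $v$ satisfies the formula, then $(v,0)$ is absorbing and the gap is zero. If the formula is unsatisfiable, the Dirichlet form of $f$ is at least
$$
\frac14\operatorname{var}f(\cdot,1)+\frac1{4t}\mathbb E\{f(v,0)-f(v,1)\}^2\ge\frac{\operatorname{var}f}{6t}.
$$
Now, with probability $\eta=2^{-j}$, replace the step by the addition of a uniform vector to $(v,s)$. The gap becomes $\eta$ in the first case and remains at least $1/(6t)$ in the second.

As in Proposition 6, this is a circuit walk, of size $(ktj)^{O(1)}$. Apply Theorem 1 with $\varepsilon=\eta/24$. Since $n\le(ktj)^{O(1)}$, we can choose an inverse-polynomial $\eta\le1/(30tn^{2c})$. Then the values of $\tau\delta$ in the two cases are separated by a factor greater than $n^{2c}$. In both cases $\delta\ge\eta/(2\tau)$, which is inverse-polynomial in $n$. ∎

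We return to the two obstacles named in the introduction. The first is absent from the instances in Theorem 8, since their targets can be sampled exactly. To remove the second, define an *ideal integrator* to be an oracle with the following property. Given a circuit that computes a non-negative function of fair coin tosses, it returns the mean to relative error $\eta$, at a cost polynomial in the circuit size and $1/\eta$. This is what importance sampling would achieve if a good proposal were always available.

**Corollary 9.** *For either sampler, an ideal integrator yields $s_k$ to relative error $\eta$ in time polynomial in $k$, $1/\eta$ and the input length. However, no polynomial-time randomized algorithm with an ideal integrator solves GAP on the instances of Theorem 8(i), unless $\mathrm{QMA}\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*

*Proof.* The trace $s_k$ of $P^k$ is $2^n$ times the probability that the chain, started uniformly, is at its starting point after $k$ steps. A polynomial-size circuit simulates these steps with total variation error much smaller than $2^{-n}\eta$. Since $s_k\ge1$, this proves the first claim.

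By Stockmeyer (1983), the number of inputs accepted by a circuit can be approximated to inverse-polynomial relative error in randomized polynomial time with an NP oracle. The sum of a non-negative integer-valued function $f$ is the number of pairs $(\omega,j)$ with $0\le j<f(\omega)$. So an NP oracle suffices to implement an ideal integrator, and the second claim follows from Theorem 8(i). ∎

The inclusion in Corollary 9 is believed to be false, and it fails relative to an oracle (Raz and Tal, 2019). Theorem 8 does not settle whether estimating $\delta$ to a fixed relative accuracy is QMA-hard. For that task it gives NP-hardness.

# Appendix

## A. Membership in QMA

**Theorem 8(i), first part.** *For each of the two samplers, GAP belongs to QMA.*

*Proof.* Let $S=I-\mathcal L(P-I)$, which has eigenvalues $\lambda_i$. We first describe a quantum test that accepts an $n$-qubit state $\psi$ with probability $\langle\psi,S\psi\rangle$, up to an exponentially small error.

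For Glauber dynamics, $S$ is the average of $n$ orthogonal projections. The $i$th projects qubit $i$ on the vector $\sqrt{\pi(\cdot\mid z_{-i})}$, controlled by the other qubits. The test chooses $i$ uniformly and measures that projection.

For the mixture sampler,
$$
S(z,z')=\int A(z,\theta)A(z',\theta)\,d\theta,\qquad A(z,\theta)=\sqrt{\pi(\theta\mid z)\,\pi(z\mid\theta)}.
$$
Controlled by $z$, prepare the Gaussian amplitudes $\sqrt{\pi(\theta\mid z)}$ in a second register. Controlled by $\theta$, rotate each label qubit so that $\sqrt{\pi(z_i\mid\theta)}$ is mapped to the first basis vector. Accept if all label qubits are found in that vector. The acceptance probability is
$$
\int\Big|\sum_z\psi(z)A(z,\theta)\Big|^2d\theta=\langle\psi,S\psi\rangle.
$$
To implement the test, restrict $\theta$ to a box that carries all but an exponentially small part of each conditional law, and use an exponentially fine grid. The amplitudes and their derivatives are at most exponential in a polynomial of the input length, so polynomially many digits suffice. The discretized Gaussian can be prepared one coordinate at a time (Grover and Rudolph, 2002).

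To exclude the eigenvalue $\lambda_0$, we use an antisymmetric witness, a standard device for excited states (see Jordan et al., 2010). The witness consists of two $n$-qubit registers. The verifier measures the operator that swaps them, and rejects unless the outcome is antisymmetric. It then runs the test on the first register.

On the antisymmetric subspace, $S\otimes I$ has the same quadratic form as $(S\otimes I+I\otimes S)/2$. The largest eigenvalue of the latter on that subspace is
$$
\frac{\lambda_0+\lambda_1}{2}=1-\frac\delta2.
$$
The optimal acceptance probabilities in the two cases therefore differ by at least $(b-a)/2$, up to the discretization error. Standard repetition amplifies this difference to a constant. ∎

## References

Aharonov, D., Gottesman, D., Irani, S. and Kempe, J. (2009). The power of quantum systems on a line. *Communications in Mathematical Physics* **287** 41–65.

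Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P. and Steurer, D. (2015). Making the long code shorter. *SIAM Journal on Computing* **44** 1287–1324.

Barenco, A., Bennett, C. H., Cleve, R., DiVincenzo, D. P., Margolus, N., Shor, P., Sleator, T., Smolin, J. A. and Weinfurter, H. (1995). Elementary gates for quantum computation. *Physical Review A* **52** 3457–3467.

Beltrán, J. and Landim, C. (2010). Tunneling and metastability of continuous time Markov chains. *Journal of Statistical Physics* **140** 1065–1114.

Bennett, C. H. (1982). The thermodynamics of computation: a review. *International Journal of Theoretical Physics* **21** 905–940.

Bhatnagar, N., Bogdanov, A. and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. *Proceedings of RANDOM*. arXiv:1007.0089.

Bookatz, A. D., Jordan, S. P., Liu, Y.-K. and Wocjan, P. (2013). Testing quantum expanders is co-QMA-complete. arXiv:1210.0787.

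Combes, R. and Touati, M. (2019). Computationally efficient estimation of the spectral gap of a Markov chain. arXiv:1806.06047.

Connolly, A., Herbert, S. and Sorci, J. (2026). Quasi-optimal quantum Markov chain spectral gap estimation. arXiv:2601.07601.

Davis, B. and Hobert, J. P. (2021). Approximating the spectral gap of the Pólya-Gamma Gibbs sampler. arXiv:2104.13419.

De las Cuevas, G. and Cubitt, T. S. (2016). Simple universal models capture all classical spin physics. *Science* **351** 1180–1183.

Diebolt, J. and Robert, C. P. (1994). Estimation of finite mixture distributions through Bayesian sampling. *Journal of the Royal Statistical Society, Series B* **56** 363–375.

Gharibian, S. and Le Gall, F. (2022). Dequantizing the quantum singular value transformation: hardness and applications to quantum chemistry and the quantum PCP conjecture. *Proceedings of STOC*.

Grover, L. and Rudolph, T. (2002). Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112.

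Jordan, S. P., Gosset, D. and Love, P. J. (2010). QMA-complete problems for stoquastic Hamiltonians and Markov matrices. *Physical Review A* **81** 032331.

Kitaev, A. Yu., Shen, A. H. and Vyalyi, M. N. (2002). *Classical and Quantum Computation*. American Mathematical Society.

Qin, Q., Hobert, J. P. and Khare, K. (2019). Estimating the spectral gap of a trace-class Markov operator. *Electronic Journal of Statistics* **13** 1790–1822.

Raz, R. and Tal, A. (2019). Oracle separation of BQP and PH. *Proceedings of STOC*.

Stockmeyer, L. (1983). The complexity of approximate counting. *Proceedings of STOC*.

Wrochna, M. (2018). Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences* **93** 1–10.
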